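\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{square}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EA}{\mathcal{A}}
\newcommand{\G}{\mathbf{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{The Ehrlich--Aberth Method Fails in Degree Four:\\ From Charge Counting to Attracting Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ehrlich--Aberth method finds all roots of a polynomial at once by moving particles that are attracted to the roots and repel each other. A recent computer search found attracting cycles of this method in every degree $n\geq 7$, and none in lower degrees. We prove that attracting cycles exist in every degree $n\geq 4$. Hence the method is not generally convergent for quartics, quintics or sextics, and only the cubic remains undecided. The proof uses no computer. As for particle gradient descent on the energy distance, the force on a pair of particles reduces to a count of charges, so the pair drifts at a constant speed on a logarithmic scale. The duration of this drift supplies a parameter that quartics otherwise lack.
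\end{abstract}

\section{Introduction}

\subsection{Interacting particles}
One way to locate $n$ unknown points is to release $n$ particles that are attracted to these points and repel each other. \citet{daneshmand2022} analyze such a scheme for sparse measure recovery on the line. Their key observation is that the gradient of the energy distance at a particle is a count: it compares the numbers of targets and of particles on one side. A normalized gradient step therefore moves each particle at a constant speed, in a direction fixed by this count. They deduce global convergence. We carry the same observation to the logarithmic energy in the plane, where it leads to the opposite conclusion for a classical algorithm.

\subsection{Simultaneous root finding}
Let $p$ be a complex polynomial of degree $n$ with simple roots $w_1,\dots,w_n$. The method of \citet{ehrlich1967} and \citet{aberth1973} iterates the rational map $\EA_p$ of $\C^n$ given by
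\begin{align}\label{eq:EA}\tag{EA}
 \EA_p(z)_i=z_i-\frac{1}{F_i(z)},\qquad F_i(z)=\frac{p'(z_i)}{p(z_i)}-\sum_{j\neq i}\frac{1}{z_i-z_j}.
\end{align}
It converges cubically near a vector of roots, and it underlies the package MPSolve \citep{bini2000}.

We call $z\in\C^n$ \emph{regular} if its coordinates are distinct and no $F_i(z)$ is zero. The map $\EA_p$ is holomorphic at regular points. An \emph{attracting cycle} is a periodic orbit of regular points, of period at least two, whose return map has all its eigenvalues in the open unit disc. Such a cycle traps an open set of starting vectors and survives small perturbations of $p$. It thus rules out \emph{general convergence} in the sense of \citet{mcmullen1987}, namely convergence to the roots from an open dense set of starting vectors for an open dense set of polynomials.

\citet{reinke2023} found attracting cycles for the related Weierstrass method in every degree $n\geq3$. \citet{reinke2022} showed that \eqref{eq:EA} commutes with M\"obius transformations, constructed diverging orbits in degrees $n\geq 4$ from saddle cycles of symmetric quartics, and left the existence of attracting cycles open. \citet{grabbel2026} recently exhibited an attracting cycle of period four in degree $7$, and hence in every degree $n\geq7$. They report that their search found no attracting cycle in lower degrees.

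Low degrees are hard because they offer few parameters. A cycle has $n$ eigenvalues, while a polynomial has only $n-3$ parameters up to M\"obius transformations. For a quartic, a single cross-ratio has to bring four eigenvalues into the unit disc.

\subsection{Main results}
We show that this single parameter is enough.

\begin{theorem}[A short form of Theorem~\ref{thm:main}]
For every $n\geq4$, the Ehrlich--Aberth method has an attracting cycle for a non-empty open set of polynomials of degree $n$. In degree four, this set contains $1+z^2-\eps^2z^4$ for some arbitrarily small real $\eps>0$.
\end{theorem}

This decides general convergence in degrees $4$, $5$ and $6$, and gives a computer-free proof in the known degrees. The cause of the failure is the cross-ratio of four roots. The remaining roots may be placed almost anywhere.

\subsection{Limitations and discussions}
We do not decide degree three. All cubics with simple roots give conjugate iterations, so there is no parameter to tune, and our construction needs one. Degree two is elementary. With the roots at $0$ and $\infty$, the iteration is $(z_1,z_2)\mapsto(z_1^2/z_2,z_2^2/z_1)$, and it finds both roots whenever $|z_1|\neq|z_2|$.

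We treat the parallel update \eqref{eq:EA}, not its Gauss--Seidel variant. Our cycles come from an asymptotic argument, so we give no numerical value for $\eps$ or for the period. The result does not say that the method fails often in practice.

Attracting cycles are known to appear near homoclinic orbits with a fold, both for surface diffeomorphisms \citep{newhouse1974} and for rational maps \citep{mcmullen2000}. We borrow this general principle. Its usual form needs a single unstable direction, while our orbit has two unstable and two neutral directions. The work lies in controlling the three additional eigenvalues.

\subsection{Outline}
The construction has three steps.
\begin{itemize}
\item Section~\ref{sec:count} splits the four particles into two pairs. While one pair is collapsed, the other follows a map of one variable.
\item Section~\ref{sec:relay} lets the pairs move in turns, and reduces the stability of the resulting cycle to inequalities for three numbers.
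\item Section~\ref{sec:tune} satisfies these inequalities by choosing the duration of a drift.
\end{itemize}
Section~\ref{sec:all} states the result in every degree. All proofs are in the Appendix.

\section{Root finding as particle gradient descent}\label{sec:count}

\subsection{Counting charges}
Consider the energy
\[
\sum_{i,j}\log|z_i-w_j|-\sum_{i<j}\log|z_i-z_j|.
\]
Its gradient in $z_i\in\R^2$ is $\overline{F_i}$, and $1/F_i=\overline{F_i}/|F_i|^2$. Thus \eqref{eq:EA} is particle gradient descent, normalized by the squared length of the gradient.

Suppose that two particles sit at $\pm x$, and that every root and every other particle has modulus much smaller or much larger than $|x|$. The force $F$ on the particle at $x$ then satisfies
\begin{align}\label{eq:count}
xF\approx\#\{\text{roots inside}\}-\#\{\text{other particles inside}\}-\tfrac12 .
\end{align}
This is the planar counterpart of the count of \citet{daneshmand2022}. A pair that encloses nothing moves by $x\mapsto3x$. A pair that encloses just two roots moves by $x\mapsto x/3$. In both cases $\log|x|$ has speed $\log 3$.

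\subsection{Two pairs of particles}
From now on, let
\[
p(z)=p_\eps(z)=1+z^2-\eps^2z^4,\qquad J(z)=\frac{\I}{\eps z},
\]
where $\I$ is the imaginary unit. For small $\eps$ the roots are close to $\pm\I$ and $\pm1/\eps$. The involution $J$ permutes them. We write
\[
(z_1,z_2,z_3,z_4)=\big(s+x,\ s-x,\ J(t+y),\ J(t-y)\big),
\]
and let $\G$ denote $\EA_p$ in the coordinates $(x,y,s,t)$. We call $x,y$ the \emph{radii} and $s,t$ the \emph{centers} of the two pairs. Define
\begin{align*}
A(x)=1-3x^2+7\eps^2x^4,\qquad B(x)=x(3-x^2+5\eps^2x^4),\qquad g=g_\eps=\frac BA .
\end{align*}
Direct expansion gives the first two identities below, and the third defines $\lambda$:
\begin{align}\label{eq:g}
g-x=\frac{2xp}{A},\qquad g'=\frac{p\,(3+3x^2-35\eps^2x^4)}{A^2},\qquad \lambda=\frac{p\,(1+x^2-33\eps^2x^4)}{A^2}.
\end{align}

\begin{lemma}[One collapsed pair]\label{lemma:pair}
The map $\G$ commutes with the swap $S(x,y,s,t)=(y,x,t,s)$, and with each of the sign changes $x\mapsto-x$, $y\mapsto-y$ and $(s,t)\mapsto(-s,-t)$. The plane $\Pi=\{s=t=0\}$ is invariant. Along $\Pi$ the derivative of $\G$ is block diagonal, with a block $T(x,y)$ acting on the centers.

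If $p(x)A(x)\neq0$, then $\G$ is holomorphic near $(x,0,0,0)$, jointly with $\eps$, and
\begin{align*}
\G|_\Pi(x,y)&=\Big(g(x)-2\eps^2x\,(g(x)-x)^2y^2+O(y^4),\ \ 3y+O(y^3)\Big),\\
T(x,0)&=\begin{pmatrix}\lambda(x)&-2\I\eps\,(g(x)-x)^2\\0&1\end{pmatrix}.
\end{align*}
\end{lemma}

At the origin both pairs are collapsed, and the eigenvalues are $3,3,1,1$. A pair of very small radius therefore waits for a long time, during which the other pair follows $g$.

\section{Beyond one variable: A relay between the pairs}\label{sec:relay}
We look for an orbit on which the first pair opens, travels and collapses again while the second pair waits, after which the roles are exchanged.

The point $0$ is fixed by $g$ with multiplier $3$. Let $\psi=\psi_\eps$ be its Poincar\'e function \citep{milnor2006}. This is the meromorphic function on $\C$ with
\[
\psi(0)=0,\qquad\psi'(0)=1,\qquad\psi(3Z)=g(\psi(Z)).
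\]
It is odd, and it is real on $\R$ for real $\eps$. Since $g_0(\tan\theta)=\tan3\theta$, we have $\psi_0=\tan$.

\begin{definition}
A \emph{relay} is a pair of real numbers $\eps>0$ and $Z_*\neq0$ such that $\psi(3^{-r}Z_*)$ is finite for every integer $r\geq0$, and
\[
\psi(Z_*)=\psi'(Z_*)=0,\qquad\psi''(Z_*)\neq0,\qquad\partial_\eps\psi(Z_*)\neq0 .
\]
\end{definition}

A relay is thus an orbit of $g$ that leaves $0$, passes through a critical point and lands on $0$. We index it as $x_j=\psi(3^jZ)$ for $j\leq L$, where $Z=3^{-L}Z_*$. The integer $L$ only fixes the origin of time, and $x_L=0$.

It is convenient to measure derivatives in the angle $\arctan x$. We set
\begin{align}\label{eq:normalized}
\gamma=\frac{g'}{3}\cdot\frac{1+x^2}{1+g^2},\qquad\mu=\lambda\cdot\frac{1+x^2}{1+g^2},\qquad\nu=\frac{(g-x)^2}{1+g^2},
\end{align}
and attach three numbers to a relay:
\begin{align}
K&=-\frac43\,\eps Z\sum_{j<L}\tau_j,\qquad\text{where }\tau_j=3^j\eps x_j\,\nu(x_j)\prod_{j<i<L}\gamma(x_i),\label{eq:K}\\
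a&=\prod_{j<L}\mu(x_j),\qquad b=-2\I\eps\sum_{j<L}\nu(x_j)\prod_{j<i<L}\mu(x_i).\label{eq:ab}
\end{align}
These converge, because $x_j=O(3^j)$ as $j\to-\infty$, while $\gamma(0)=\mu(0)=1$ and $\nu(0)=0$.

\begin{lemma}[Closing a relay]\label{lemma:close}
Suppose that a relay $(\eps,Z_*)$ satisfies $|K|<2$ and $|a|+|b|<1$. Then there are real numbers $\eps_N\to\eps$ such that the Ehrlich--Aberth map of each $p_{\eps_N}$ has an attracting cycle.
\end{lemma}

The numbers $a$ and $b$ govern the centers. The number $K$ measures how the radius of the waiting pair affects the landing of the moving pair. It is the limiting trace of the return map on the radii. A tiny change of $\eps$ sets the determinant of that map to any desired value, but hardly changes its trace. The parameter $\eps$ is then used up, so $K$ has to be made small by other means.

\section{Tuning a relay with a drift at constant speed}\label{sec:tune}
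For small $\eps$, the map $g$ has three regimes. For bounded $x$ it is close to angle tripling, and near the pole $1/\sqrt3$ it can throw the pair out to any large radius. For $1\ll|x|\ll1/\eps$, the count \eqref{eq:count} gives $g(x)\approx x/3$. At the scale of the large roots, the variable $\xi=\eps x$ approximately follows
\[
h(\xi)=\xi\,\frac{1-5\xi^2}{3-7\xi^2},\qquad h'(\xi)=\frac{(1-\xi^2)(3-35\xi^2)}{(3-7\xi^2)^2}.
\]
This map has the critical point $\xi_c=\sqrt{3/35}<1/3$.

On the disc $|\xi|\leq1/3$ we have $|h(\xi)|\leq0.7|\xi|$. Hence the Koenigs function $\kappa(\xi)=\lim_j3^jh^j(\xi)$ is holomorphic near this disc and satisfies $\kappa\circ h=\kappa/3$. The quotient $\kappa(\xi)/\xi=1+O(\xi^2)$ is a convergent product of non-zero factors, so it has no zero there. For $0<\xi\leq 1/3$ we have $0<h(\xi)<\xi/3$, and $h'>0$ on $[0,\xi_c)$. Therefore
\begin{align}\label{eq:kappa}
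0<\kappa(\xi)<\xi\quad\text{on }(0,1/3],\qquad\kappa'>0\quad\text{on }[0,\xi_c).
\end{align}
The next lemma follows a pair from the large roots down to the small ones.

\begin{lemma}[Descent]\label{lemma:descent}
Fix $\xi^*\in(0,1/3)$ and $\theta^*>0$ such that $3^{-r}\theta^*\notin\pi\Z$ for all integers $r\geq0$. Let $(\xi,\theta)$ range over a sufficiently small complex neighborhood of $(\xi^*,\theta^*)$. For a large integer $q$, put
\[
\eps=3^{-q}\theta\kappa(\xi),\qquad x_0=\xi/\eps,\qquad x_{j+1}=g_\eps(x_j).
\]
The following hold uniformly in $(\xi,\theta)$.
\begin{itemize}
\item[(i)] For each fixed $r\geq0$, as $q\to\infty$, we have $\eps x_r\to h^r(\xi)$ and $x_{q-r}=\cot(3^{-r}\theta)+O(3^{-q})$.
\item[(ii)] For $0\leq j\leq q$, with $\delta_j=9^{-j}+9^{j-q}$,
\begin{align*}
3^j\eps x_j&=\kappa(\xi)+O(\delta_j),&\nu(x_j)&=4+O(\delta_j),\\
\gamma(x_j)&=1+O(9^{-j}),&\mu(x_j)&=1+O(9^{-j}).
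\end{align*}
\end{itemize}
\end{lemma}

During a descent the moving pair shrinks by a factor $3$ at each step, and the waiting pair grows by the same factor. The product of their radii stays constant. By (ii), each step in the middle of a descent then adds nearly the same amount $4\kappa(\xi)$ to the sum in \eqref{eq:K}. We can therefore move $K$ along an arithmetic progression by changing the duration of the descent. The spacing turns out to be less than $4$, so the progression cannot jump over the interval $(-2,2)$.

Our relay has four stages.
\begin{itemize}
\item \emph{Release.} The pair opens and is thrown out to a point $\xi$ near $1/\sqrt{33}$. There $\lambda$ nearly vanishes, which makes $a$ small.
\item \emph{First descent.} The pair drifts back and is thrown out again, now exactly to the critical point.
\item \emph{Second descent.} The pair drifts back and nearly collapses. This contributes a positive term to the sum in \eqref{eq:K}, linear in the duration.
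\item \emph{Landing.} The pair reopens on the negative side, passes near $-\sqrt3$ and collapses exactly. This contributes a large negative term, which the second descent is timed to cancel.
\end{itemize}

\begin{proposition}\label{prop:relay}
There is a sequence of relays along which $\eps\to0$ and
\[
\limsup|K|\leq\frac{4\pi^2}{27}<2,\qquad\limsup|a|\leq\frac12,\qquad b\to0 .
\]
\end{proposition}

\section{Attracting cycles in every degree from four on}\label{sec:all}
Proposition~\ref{prop:relay} and Lemma~\ref{lemma:close} give an attracting cycle for a quartic. A particle that sits on a root cancels the charge of that root, so further roots can be added without disturbing the cycle. This way of raising the degree is taken from \citet{reinke2023} and \citet{reinke2022}.

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(i)] There are arbitrarily small real $\eps>0$ such that the Ehrlich--Aberth map of $1+z^2-\eps^2z^4$ has an attracting cycle.
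\item[(ii)] There is a non-empty open set $U\subset\C$ with the following property. For every $n\geq4$, and almost every $(w_1,\dots,w_n)\in\C^n$ such that the cross-ratio of $w_1,\dots,w_4$ lies in $U$, the Ehrlich--Aberth map of $\prod_j(z-w_j)$ has an attracting cycle.
\end{itemize}
In particular, the method is not generally convergent in any degree $n\geq4$.
\end{theorem}

\section{Conclusion}
The Ehrlich--Aberth method fails to be generally convergent as soon as the polynomial has a cross-ratio. The count of charges that drives particles to their targets on the line acts here as a clock, and the number of its steps replaces a missing parameter. One iteration is left to understand, that of $z^3-1$. By the argument of Appendix~\ref{app:main}, an attracting cycle for it would give one for almost every polynomial of degree at least three.

\appendix

\section{Two pairs of particles}
We use the following fact \citep[Lemma~3.2]{reinke2022}. Let $M$ be a M\"obius transformation acting on each coordinate, and let $\tilde p$ have the finite roots $M(w_1),\dots,M(w_n)$. Then, as rational maps,
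\begin{align}\label{eq:mobius}
\EA_{\tilde p}\circ M=M\circ\EA_p .
\end{align}

\subsection{Proof of Lemma~\ref{lemma:pair}}
We have $p(-z)=p(z)$ and $p(J(z))=-p(z)/(\eps^2z^4)$. By \eqref{eq:mobius}, the map $\EA_p$ commutes with $z\mapsto-z$ and with $J$. It also commutes with relabelings of the particles. These give the stated symmetries. The symmetry $(s,t)\mapsto(-s,-t)$ implies that $\Pi$ is invariant and that the derivative along $\Pi$ is block diagonal.

The roots and the second pair create the field
\[
E(z)=\frac{p'(z)}{p(z)}+\sum_{\pm}\frac{\eps(t\pm y)}{\I-\eps z(t\pm y)} .
\]
The first pair is updated by
\begin{align}\label{eq:update}
s\pm x\ \longmapsto\ s\pm x\pm\frac{2x}{1\mp2xE(s\pm x)} .
\end{align}
The update of $t\pm y$ is the same formula with the pairs exchanged. At $(x,0,0,0)$, the denominators in \eqref{eq:update} equal $A(x)/p(x)$, and those for the second pair equal $1$. This proves holomorphy.

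On $\Pi$ the field is odd in $z$, namely
\[
E(z)=\frac{p'(z)}{p(z)}-\frac{2\eps^2zy^2}{1+\eps^2z^2y^2}.
\]
The new radius is $x+2x/(1-2xE(x))$. At $y=0$ it equals $g(x)$, and its derivative with respect to the value $E(x)$ is $(g-x)^2$. This gives the first component of $\G|_\Pi$. The field acting on the second pair at $y$ is $O(y)$, which gives the second component $3y+O(y^3)$.

At $y=t=0$ we have $\partial_tE=-2\I\eps$. Differentiating \eqref{eq:update} in $s$ and $t$ shows that the first row of $T(x,0)$ is
\[
\big(1+(g-x)^2(p'/p)',\ \ -2\I\eps(g-x)^2\big).
\]
Since $g=x-\big(p'/p-1/(2x)\big)^{-1}$, we have $g'=1+(g-x)^2\big((p'/p)'+1/(2x^2)\big)$. The first entry is therefore $g'-2p^2/A^2=\lambda$. A pair of radius zero does not move, so the second row is $(0,1)$. \qed

\section{Closing a relay}
This section proves Lemma~\ref{lemma:close}. Denote the given relay by $(\eps_*,Z_*)$, and let $\eps$ vary near $\eps_*$. The roots of $p_{\eps_*}$ are simple and non-zero, so $xp$ and $A=p-2xp'$ have no common zero. By \eqref{eq:g}, roots of $p$ are fixed by $g$ and zeros of $A$ are poles of $g$. The orbit $(x_j)$ is finite and ends at $0$, so it avoids both. Thus Lemma~\ref{lemma:pair} applies at every $x_j$.

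\subsection{Linearizing coordinates}
At the origin of $\Pi$, the derivative of $\G|_\Pi$ is $3$ times the identity. The local inverse is $v/3+O(|v|^2)$, so $3^r(\G|_\Pi)^{-r}$ converges near the origin, uniformly in $\eps$. Let $\Psi$ be the inverse of the limit. It is holomorphic in $(v,\eps)$, real for real arguments, tangent to the identity, and satisfies
\begin{align}\label{eq:Psi}
\G(\Psi(v))=\Psi(3v).
\end{align}
It commutes with the swap and with the sign changes. Equation \eqref{eq:Psi} extends $\Psi$ holomorphically to a neighborhood of each point $(3^{-r}Z_*,0)$, $r\geq0$.

By Lemma~\ref{lemma:pair} and \eqref{eq:Psi}, the function $\partial_Y\Psi_2(X,0)$ is unchanged by $X\mapsto X/3$. Hence it equals $1$. By parity,
\[
\Psi(X,Y)=\big(\psi(X)+\eta(X)Y^2+O(Y^4),\ \ Y+O(Y^3)\big),
\]
where $\eta(0)=0$. Comparing the coefficients of $Y^2$ in \eqref{eq:Psi} gives
\[
9\eta(3X)=g'(x)\eta(X)-2\eps^2x(g(x)-x)^2,\qquad x=\psi(X).
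\]
We iterate this relation backwards along the relay. After $r$ steps the remainder is $9^{-r}\cdot O(3^r)\cdot O(3^{-r})$. Therefore, at $\eps=\eps_*$,
\[
\eta(Z_*)=-2\eps_*^2\sum_{j<L}9^{j-L}x_j(x_{j+1}-x_j)^2\prod_{j<i<L}g'(x_i).
\]
By \eqref{eq:normalized} and $x_L=0$, the last product equals $3^{L-j-1}(1+x_{j+1}^2)^{-1}\prod_{j<i<L}\gamma(x_i)$. As $Z_*=3^LZ$, comparison with \eqref{eq:K} yields
\begin{align}\label{eq:trace}
2Z_*\,\eta(Z_*)=K .
\end{align}

We have $\Psi(Z_*,0)=0$ at $\eps_*$. For $(X,Y,\eps)$ near $(Z_*,0,\eps_*)$, there is thus a unique $(\tilde X,\tilde Y)$ near the origin with $\Psi(\tilde X,\tilde Y)=\Psi(X,Y)$, and it is holomorphic in $(X,Y,\eps)$. The function $\tilde X$ is even in $Y$, and $\tilde Y=Y+O(Y^3)$. The local inverse of $\Psi$ is the identity up to terms of order three, for every $\eps$. Hence, at $(Z_*,0,\eps_*)$,
\begin{align}\label{eq:jets}
\tilde X=\tilde X_X=0,\qquad\tilde X_{XX}=\psi''(Z_*)\neq0,\qquad\tilde X_\eps=\partial_\eps\psi(Z_*)\neq0,\qquad\tilde X_{YY}=2\eta(Z_*).
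\end{align}

\subsection{Proof of Lemma~\ref{lemma:close}}
\paragraph{The cycle.}
For small $\rho$, consider the following equations in the unknowns $(V,X,\eps)$:
\begin{align}\label{eq:system}
\rho^{-1}\tilde Y(X,\rho V)=X,\qquad\tilde X(X,\rho V)=\rho^2V,\qquad\tilde X_X(X,\rho V)=-\rho^2K^2/4 .
\end{align}
They are real analytic, also at $\rho=0$, where the first one reads $V=X$. At $\rho=0$ they have the solution $(Z_*,Z_*,\eps_*)$. By \eqref{eq:jets}, the Jacobian determinant there is $\pm\tilde X_\eps\tilde X_{XX}\neq0$. The implicit function theorem gives real solutions that tend to this one as $\rho\to0$.

Take $\rho=3^{-N}$ with $N$ large, and call the resulting parameter $\eps_N$. Put $Y=\rho V$ and $P=\Psi(\rho X,\rho Y)$. The first two equations in \eqref{eq:system} give
\[
\G^N(P)=\Psi(X,Y)=\Psi(\tilde X,\tilde Y)=\Psi(\rho Y,\rho X)=S(P).
\]
So $P$ is fixed by $S\G^N$, and also by its square $\G^{2N}$.

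The point $P$ is close to the origin and different from it, so it is not fixed by $\G$. Its orbit is invariant under $S$. Each coordinate axis of $\Pi$ is invariant under $\G$. If the orbit met an axis, it would lie in that axis, hence in both axes, which is impossible. Thus along the orbit the particles $\pm x$ and $\pm\I/(\eps_Ny)$ are finite. They are distinct, because $x$ and $y$ are real and non-zero. Their images are finite too, so no $F_i$ vanishes. The orbit is therefore regular. It remains to bound the eigenvalues of the two blocks of $D(S\G^N)(P)$.

\paragraph{The radii.}
In the chart $(X,Y)\mapsto\Psi(\rho X,\rho Y)$, the restriction of $S\G^N$ to $\Pi$ is $(X,Y)\mapsto\rho^{-1}(\tilde Y,\tilde X)$. At the fixed point we have $\tilde Y_X=O(\rho^3)$ and $\tilde Y_Y=1+O(\rho^2)$. By evenness, \eqref{eq:jets} and \eqref{eq:trace}, we also have $\tilde X_Y=\rho(K+o(1))$. Using the third equation in \eqref{eq:system}, the trace and the determinant satisfy
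\[
\rho^{-1}(\tilde Y_X+\tilde X_Y)\to K,\qquad\rho^{-2}(\tilde Y_X\tilde X_Y-\tilde Y_Y\tilde X_X)\to K^2/4 .
\]
Both eigenvalues tend to $K/2$, which lies in the open unit disc.

\paragraph{The centers.}
The center block of $D\G^N(P)$ is $T_1T_2\cdots T_N$, where $T_r=T(\Psi(3^{-r}X,3^{-r}Y))$. For fixed $r$, we have $T_r\to T(x_{L-r},0)$ as $N\to\infty$. Since $T(0,0)$ is the identity, $T_r$ differs from the identity by $O(3^{-r})$, uniformly in $N$. The product therefore tends to $T(x_{L-1},0)\,T(x_{L-2},0)\cdots$.

By Lemma~\ref{lemma:pair}, this limit is upper triangular with second row $(0,1)$. Its first row is
\[
\Big(\prod_{j<L}\lambda(x_j),\ \ -2\I\eps_*\sum_{j<L}(x_{j+1}-x_j)^2\prod_{j<i<L}\lambda(x_i)\Big)=(a,b),
\]
because the factors $1+x_i^2$ in \eqref{eq:normalized} telescope. After the swap, the block tends to
\[
\begin{pmatrix}0&1\\a&b\end{pmatrix}.
\]
An eigenvalue $\zeta$ of this matrix satisfies $\zeta^2=b\zeta+a$. Since $|a|+|b|<1$, this forces $|\zeta|<1$. Hence the cycle is attracting for all large $N$. \qed

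\section{Construction of the relays}
We first record two descriptions of the functions in \eqref{eq:normalized}. With $\Delta=A^2+B^2$, equation \eqref{eq:g} gives
\[
\gamma=\frac{p\,(3+3x^2-35\eps^2x^4)(1+x^2)}{3\Delta},\qquad\mu=\frac{p\,(1+x^2-33\eps^2x^4)(1+x^2)}{\Delta},\qquad\nu=\frac{4x^2p^2}{\Delta}.
\]
At $\eps=0$ we have $\Delta=(1+x^2)^3$. Hence, for $x$ near a bounded real interval and for small $\eps$,
\begin{align}\label{eq:inner}
\gamma=1+O(|\eps x|^2),\qquad\mu=1+O(|\eps x|^2),\qquad\nu=\frac{4x^2}{1+x^2}+O(|\eps x|^2).
\end{align}
This also holds near the poles $\pm1/\sqrt3$ of $g_0$.

For large $x$ we use the variables $\xi=\eps x$ and $u=1/x$. Then
\[
\frac{g(x)}{x}=R(\xi,u):=\frac{1-5\xi^2-3u^2}{3-7\xi^2-u^2},\qquad\frac{\Delta}{x^6}=u^2(3-7\xi^2-u^2)^2+(1-5\xi^2-3u^2)^2 .
\]
On the bidisc $\mathcal D=\{|\xi|\leq1/3,\ |u|\leq1/20\}$ we have $1/10\leq|R|\leq3/4$ and $\Delta/x^6\neq0$. So $\gamma,\mu,\nu$ are holomorphic functions of $(\xi^2,u^2)$ on $\mathcal D$, and
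\begin{align}\label{eq:outer}
\gamma=1+O(|\xi|^2),\qquad\mu=1+O(|\xi|^2),\qquad\nu=4+O(|\xi|^2+|u|^2).
\end{align}
At $u=0$, the first two functions become
\begin{align}\label{eq:limits}
\gamma_\infty(\xi)=\frac{(1-\xi^2)(3-35\xi^2)}{3(1-5\xi^2)^2},\qquad\mu_\infty(\xi)=\frac{(1-\xi^2)(1-33\xi^2)}{(1-5\xi^2)^2}.
\end{align}

\subsection{Proof of Lemma~\ref{lemma:descent}}
Write $\xi_j=\eps x_j$ and $u_j=1/x_j$. While $(\xi_j,u_j)\in\mathcal D$, we have $\xi_{j+1}=\xi_jR(\xi_j,u_j)$ and $u_{j+1}=u_j/R(\xi_j,u_j)$. On $\mathcal D$,
\[
R(\xi,u)=R(\xi,0)\big(1+O(|u|^2)\big)=R(0,u)\big(1+O(|\xi|^2)\big).
\]
Moreover, $\xi R(\xi,0)=h(\xi)$ and $u/R(0,u)=\tan(3\arctan u)$. The functions $\kappa(\xi)/\xi$ and $(\arctan u)/u$ are holomorphic and have no zero on $|\xi|\leq1/3$ and $|u|\leq1/2$, respectively. It follows that
\begin{align}
\kappa(\xi_{j+1})&=\tfrac13\,\kappa(\xi_j)\big(1+O(|u_j|^2)\big),\label{eq:step1}\\
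\arctan u_{j+1}&=3\arctan u_j\cdot\big(1+O(|\xi_j|^2)\big).\label{eq:step2}
\end{align}
Until the orbit leaves $\mathcal D$, the sequence $|\xi_j|$ decreases and $|u_j|$ increases, both at least geometrically. So the errors in \eqref{eq:step1} have a bounded sum, and each factor is bounded away from zero. This gives $|\xi_j|\asymp3^{-j}$ and $|u_j|=|\eps/\xi_j|\asymp3^{j-q}$. In particular, there is a constant $r_0$ such that the orbit stays in $\mathcal D$ for $j\leq q-r_0$.

Let $j_0=\lfloor q/2\rfloor$. For $j<j_0$ the errors in \eqref{eq:step1} sum to $O(3^{-q})$. Hence
\begin{align}\label{eq:half1}
\kappa(\xi_j)=3^{-j}\kappa(\xi)\big(1+O(3^{-q})\big),\qquad0\leq j\leq j_0 .
\end{align}
At $j_0$, both $|\xi_{j_0}|^2$ and $|u_{j_0}|^2$ are $O(3^{-q})$. Since $u_{j_0}=\eps/\xi_{j_0}$, equation \eqref{eq:half1} gives the case $j=j_0$ of
\begin{align}\label{eq:half2}
\arctan u_j=3^{j-q}\theta\big(1+O(3^{-q})\big),\qquad j_0\leq j\leq q-r_0 .
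\end{align}
The other cases follow from \eqref{eq:step2}, whose errors for $j\geq j_0$ also sum to $O(3^{-q})$.

Thus $x_{q-r}=\cot(3^{-r}\theta)+O(3^{-q})$ for each fixed $r\geq r_0$. We have $g_0(\cot\varphi)=\cot3\varphi$. By the assumption on $\theta^*$, the points $\cot(3^{-r}\theta^*)$ with $r\geq1$ are finite and are not poles of $g_0$. Near these points $g$ is holomorphic in $(x,\eps)$, so the estimate carries over to the last $r_0$ steps. For fixed $r$, the limit $\xi_r\to h^r(\xi)$ follows from the continuity of $R$. This proves (i).

For (ii), note that $3^{-q}\leq\delta_j$ for all $j$. The estimate for $3^j\eps x_j$ follows from \eqref{eq:half1} when $j\leq j_0$, from \eqref{eq:half2} when $j_0\leq j\leq q-r_0$, and from boundedness in the last $r_0$ steps. The other estimates follow from \eqref{eq:outer} for $j\leq q-r_0$, and from \eqref{eq:inner} afterwards. \qed

\subsection{Proof of Proposition~\ref{prop:relay}}
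\paragraph{Fixed constants.}
Put $\kappa_c=\kappa(\xi_c)$ and $M(\xi)=\prod_{j\geq0}\mu_\infty(h^j(\xi))$. The function $M$ is continuous on $[0,1/3]$ and vanishes at $1/\sqrt{33}<\xi_c$. The odd multiples of $3^{-\ell}/2$, for $\ell\geq0$, are dense in $\R$. By \eqref{eq:kappa}, we can therefore fix $\xi_\circ\in(0,\xi_c)$ near $1/\sqrt{33}$ and an integer $\ell\geq0$ such that, with $\omega_\circ=\pi\kappa(\xi_\circ)$,
\begin{align}\label{eq:choice}
|M(\xi_\circ)M(\xi_c)|\leq\frac12,\qquad\theta_\circ:=\frac{3^\ell\omega_\circ}{\kappa_c}\in\frac\pi2+\pi\Z .
\end{align}
No number $3^{-r}\theta_\circ$ with $r\geq 0$ lies in $\pi\Z$.

The construction depends on two large integers $k$ and $m$. We write $\eps=3^{-k}\omega$, with $\omega$ in a small fixed disc around $\omega_\circ$, and set $q=k+\ell$. All limits below are taken as $k,m\to\infty$.

Near $0$, the function $\psi_\eps$ is holomorphic jointly with $\eps^2$. The functional equation extends this to neighborhoods of the points $3^{-r}\pi$ for $r\geq0$ and $3^{-r}\pi/2$ for $r\geq1$. It also shows that $1/\psi_\eps$ is jointly holomorphic near $\pi/2$. Since $\psi_0=\tan$, the function $\psi_\eps$ has a simple zero $\pi_\eps=\pi+O(|\eps|^2)$. By \eqref{eq:g}, the derivative $g'$ has a simple zero $c_\eps$ with $\eps c_\eps=\xi_c+O(|\eps|^2)$.

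\paragraph{The orbit after the critical point.}
Let $x_0=c_\eps$. Lemma~\ref{lemma:descent}, applied around $(\xi_c,\theta_\circ)$, gives
\[
g_\eps^q(c_\eps)=\cot(3^\ell\omega/\kappa_c)+O(3^{-k}),
\]
uniformly on the disc. We choose $\omega$ so that
\begin{align}\label{eq:land}
g_\eps^q(c_\eps)=\psi_\eps(-3^{-m}\pi_\eps).
\end{align}
The right side is $-\tan(3^{-m}\pi)+O(9^{-k})$, and $\cot(\theta_\circ+\varphi)=-\tan\varphi$. By Rouch\'e's theorem, \eqref{eq:land} has exactly one solution in the disc, and it is simple. It is real by uniqueness, and
\begin{align}\label{eq:omega}
\omega=\omega_m+O(3^{-k}),\qquad\omega_m=\omega_\circ+3^{-\ell-m}\pi\kappa_c .
\end{align}
This fixes $\eps>0$. With $L=q+m$, the orbit ends with
\begin{align}\label{eq:tail}
x_{L-r}=\psi_\eps(-3^{-r}\pi_\eps)=-\tan(3^{-r}\pi)+O(3^{-r}\eps^2),\qquad0\leq r\leq m .
\end{align}
In particular, $x_L=0$.

\paragraph{The orbit before the critical point.}
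Apply Lemma~\ref{lemma:descent} around $(\xi_\circ,\pi/3)$, with $k-1$ steps. The descent ends near $\cot(\pi/3)=1/\sqrt3$, where $1/g$ is holomorphic in $(x,\eps)$. Hence, uniformly for $\xi$ near $\xi_\circ$,
\[
\frac{1}{g_\eps^k(\xi/\eps)}=\tan\frac{\omega}{\kappa(\xi)}+O(3^{-k}).
\]
By \eqref{eq:kappa}, the function $\tan(\omega_\circ/\kappa(\xi))$ has a simple zero at $\xi_\circ$. Since $1/c_\eps\to0$, Rouch\'e's theorem gives a real $\xi\to\xi_\circ$ with $g_\eps^k(\xi/\eps)=c_\eps$. Likewise, $1/\psi_\eps\to\cot$ near $\pi/2$, so there is a real $Z_1\to\pi/2$ with $\psi_\eps(Z_1)=\xi/\eps$.

Put $Z=3^kZ_1$ and $Z_*=3^LZ$. Then $x_j=\psi_\eps(3^jZ)$ extends our orbit to all $j\leq L$, with $x_{-k}=\xi/\eps$. All its points are finite, and
\begin{align}\label{eq:prefactor}
\eps Z=\omega Z_1\longrightarrow\frac{\pi^2}{2}\,\kappa(\xi_\circ).
\end{align}

\paragraph{The orbit is a relay.}
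We claim that $\gamma(x_j)\neq0$ for $j\neq0$, once $k$ and $m$ are large. For $j<-k$ and for $j\geq q$, this follows from \eqref{eq:inner}. In each descent, Lemma~\ref{lemma:descent}(ii) proves it after a bounded number of initial steps. In the initial steps other than $j=0$, the value $\gamma(x_j)$ tends to $\gamma_\infty$ at a point of $(0,\xi_c)$, which is non-zero by \eqref{eq:limits}. This proves the claim.

So the simple critical point $x_0$ is the only critical point on the orbit. The chain rule gives $\psi(Z_*)=\psi'(Z_*)=0$ and $\psi''(Z_*)\neq0$. Since $(g^L)'(c_\eps)=0$, it also gives
\[
\partial_\eps\psi(Z_*)=\frac{d}{d\eps}\,g_\eps^L(c_\eps).
\]
The right side of \eqref{eq:land} is a simple zero of $g_\eps^m$, and our solution of \eqref{eq:land} is simple. Therefore this derivative is non-zero, and $(\eps,Z_*)$ is a relay.

\paragraph{The numbers $a$ and $b$.}
For $j<-k$ and for $q\leq j<L$, the points $x_j$ are bounded and the sum of their squares is bounded. By \eqref{eq:inner}, these indices contribute a factor $1+O(\eps^2)$ to any product of values $\gamma(x_j)$ or $\mu(x_j)$, and they contribute $O(1)$ to $\sum_j\nu(x_j)$.

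By Lemma~\ref{lemma:descent} and dominated convergence, the products of $\mu(x_j)$ over the two descents tend to $M(\xi_\circ)$ and $M(\xi_c)$. With \eqref{eq:choice}, this gives $\limsup|a|\leq1/2$. Lemma~\ref{lemma:descent}(ii) also shows that all partial products of the $\mu(x_j)$ are bounded, and that $\nu(x_j)$ is bounded during the $O(k)$ steps of the descents. Hence $b=O(k\eps)\to0$.

\paragraph{The number $K$.}
Since $\gamma(x_0)=0$, the terms $\tau_j$ in \eqref{eq:K} vanish for $j<0$.

Consider next $0\leq j<q$. The product $\prod_{j<i<L}\gamma(x_i)$ is $1+O(9^{-j})$, so Lemma~\ref{lemma:descent}(ii) gives
\begin{align}\label{eq:terms}
\tau_j=4\kappa_c+O(9^{-j}+9^{j-q}).
\end{align}
For fixed $j$, the term $\tau_j$ has a real limit. Indeed, $\eps x_j\to h^j(\xi_c)$ and $1/x_j\to0$, and the product tends to $\prod_{i>j}\gamma_\infty(h^i(\xi_c))$. For fixed $r\geq1$, the term $\tau_{q-r}$ has a real limit as well. Indeed, $3^{q-r}\eps\to3^{\ell-r}\omega_\circ$ and $x_{q-r}\to\cot(3^{-r}\theta_\circ)$, and the product tends to $1$. We apply dominated convergence to each half of $\sum_j(\tau_j-4\kappa_c)$, using \eqref{eq:terms}. This gives a real constant $d$, independent of how $k$ and $m$ tend to infinity, such that
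\begin{align}\label{eq:drift}
\sum_{j=0}^{q-1}\tau_j=4\kappa_c\,q+d+o(1).
\end{align}

Finally, for $j=L-r$ we have $3^j\eps=3^{\ell+m-r}\omega$. By \eqref{eq:inner}, \eqref{eq:omega} and \eqref{eq:tail},
\begin{align}\label{eq:landing}
\sum_{j=q}^{L-1}\tau_j=-\Lambda_m+O(3^{m-k}),\qquad\Lambda_m=4\cdot3^{\ell+m}\omega_m\sum_{r=1}^m3^{-r}\tan(3^{-r}\pi)\sin^2(3^{-r}\pi).
\end{align}
The last sum has positive terms and converges as $m\to\infty$. So $\Lambda_m$ is positive, has order $3^m$, and does not depend on $k$.

For each large $m$, we now choose the integer $k$ so that
\[
|4\kappa_c(k+\ell)+d-\Lambda_m|\leq2\kappa_c .
\]
Then $k\asymp3^m$. Hence $\eps\to0$, and the errors in \eqref{eq:drift} and \eqref{eq:landing} tend to zero. By \eqref{eq:K}, \eqref{eq:prefactor} and \eqref{eq:kappa},
\[
\limsup|K|\leq\frac43\cdot\frac{\pi^2}{2}\,\kappa(\xi_\circ)\cdot2\kappa_c\leq\frac{4\pi^2}{3}\cdot\frac13\cdot\frac13=\frac{4\pi^2}{27}.
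\]
This completes the proof. \qed

\section{Higher degrees}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}
All but finitely many relays of Proposition~\ref{prop:relay} satisfy the hypotheses of Lemma~\ref{lemma:close}. This proves (i).

For (ii), take one quartic from (i). Keep three of its roots fixed and let the fourth vary in a small disc. By the implicit function theorem, the cycle persists, depends holomorphically on this root, and remains attracting. The cross-ratios of these model quadruples form a non-empty open set $U$.

Suppose that $(w_1,\dots,w_4)$ has its cross-ratio in $U$. A unique M\"obius transformation maps the model quadruple with this cross-ratio to $(w_1,\dots,w_4)$. For almost every quadruple, its pole avoids the finitely many particle positions on the model cycle. By \eqref{eq:mobius}, it then maps that cycle to an attracting cycle of $p_4(z)=\prod_{j\leq4}(z-w_j)$.

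For almost every choice of $w_5,\dots,w_n$, all $n$ roots are distinct, and the added roots avoid the particle positions on this cycle. Let $p(z)=\prod_{j\leq n}(z-w_j)$, and append $z_i=w_i$ for $i\geq5$ to every point of the cycle. For $i\leq4$, the terms of $F_i$ that come from an added root and from its particle cancel. For $i\geq5$, the function $H_i=F_i-1/(z_i-w_i)$ is holomorphic near the extended cycle, and
\[
\EA_p(z)_i-w_i=\frac{(z_i-w_i)^2H_i}{1+(z_i-w_i)H_i}.
\]
So the extended orbit is regular and periodic. Along it, the last $n-4$ rows of $D\EA_p$ vanish, and the upper left $4\times4$ block is $D\EA_{p_4}$. The eigenvalues of the return map are therefore those of the quartic cycle together with $n-4$ zeros. This proves (ii).

An attracting cycle persists under small perturbations of the polynomial. Its basin is a non-empty open set of starting vectors that do not converge to a vector of roots. Hence general convergence fails in every degree $n\geq4$. \qed

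\end{document}
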